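# ON THE WEAKEST TOPOLOGY FOR WHICH ARG MIN HAS CLOSED GRAPH

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $G$ be any family of continuous real functions on a space $X$. Call a topology on the lower semicontinuous functions $L(X)$ *$G$-admissible* if arg min has closed graph and the operators $f\to f\vee g$ and $f\to f\wedge g$ are continuous for each $g\in G$. Beer and Kenderov proved that the epi-topology is the weakest $C(X)$-admissible topology when $X$ is locally compact Hausdorff and has at least two points. We show that a weakest $G$-admissible topology exists if and only if $X$ is core-compact. For Hausdorff $X$, we give necessary and sufficient conditions on $X$ and $G$ for it to be the epi-topology; on $R^n$, for instance, the affine functions suffice. On a Tychonoff space that is not locally compact, no $C(X)$-admissible topology is even minimal. For Tychonoff $X$ with at least two points, every $C(X)$-admissible topology contains the one induced by the epi-topology of some neighborhood of $X$ in $\beta X$ if and only if each $\sigma$-compact subset of $\beta X\setminus X$ has closure disjoint from $X$.

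## 1. Introduction

Let $X$ be a nonempty topological space. We write $L(X)$ for the lower semicontinuous functions from $X$ to $[-\infty,\infty]$, and $C(X)$ for the continuous real functions. Each $f\in L(X)$ has a closed epigraph $\operatorname{epi}f\subset X\times R$ and a closed, possibly empty, set of minimizers $\arg\min f$. When $X$ is Hausdorff, the *epi-topology* $\tau_e$ on $L(X)$ is generated by the sets
$$\{f:\operatorname{epi}f\cap W\ne\emptyset\}\quad\text{and}\quad\{f:\operatorname{epi}f\cap K=\emptyset\},$$
with $W$ open and $K$ compact in $X\times R$. See [3, 4] for background, and [11] for recent applications to minimizers of random functions.

**DEFINITION.** Let $G\subset C(X)$. A topology on $L(X)$ is *$G$-admissible* if $\{(f,x):x\in\arg\min f\}$ is closed in $L(X)\times X$, and $f\to f\vee g$ and $f\to f\wedge g$ are continuous for each $g\in G$.

The closest earlier work is that of Beer and Kenderov [5]. For Hausdorff $X$, they showed that these operators are $\tau_e$-continuous for all $g\in C(X)$, and that arg min has $\tau_e$-closed graph exactly when $X$ is locally compact. Their main theorem states that $\tau_e$ is the weakest $C(X)$-admissible topology if $X$ is locally compact Hausdorff with at least two points. Vervaat [13] characterized the epi-topology in a different way, by the semicontinuity of infima over open and compact sets.

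The theorem of [5] leaves three questions open. Can some other topology be the weakest when local compactness fails? Which of the operators are really needed? And what replaces the theorem when there is no weakest topology? Theorem 1 answers the first question for arbitrary $X$ and $G$. Theorem 2, our main result, determines all pairs $(X,G)$, with $X$ Hausdorff, for which $\tau_e$ is the weakest $G$-admissible topology. No algebraic or density assumption is made on $G$. For linear spaces containing the constants, the answer is of Stone–Weierstrass type. Theorem 3 treats the third question for Tychonoff $X$ and $G=C(X)$.

The idea of reading off the values of a function from the minimizers of its truncations comes from [5, Lemma C]. Theorem 1 is modeled on the classical theory of topologies making evaluation continuous [1, 2, 8, 10]; the additional difficulty is that all competing topologies must respect the lattice operators. The topologies of Theorem 3 are of the proximal hit-and-miss type studied in [6, 9]. Infima of other families of hyperspace topologies are considered in [7].

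## 2. Results

Fix $G\subset C(X)$. Let $G^\vee$ consist of the maxima of finite subsets of $G$, including the empty maximum $-\infty$. By a *pair* we mean an element $(g,h)$ of $G^\vee\times G$; its *level* is $\inf_X(g\vee h)$.

Let $P$ be the set of finite compositions of the operators $u\to u\vee g$ and $u\to u\wedge g$, $g\in G$, including the identity. By induction and distributivity, each $p\in P$ has the form
$$p(u)=(u\vee a)\wedge b,\qquad b=\bigwedge_{j=1}^n(g_j\vee h_j), \tag{1}$$
where $a\in G^\vee$, the $(g_j,h_j)$ are pairs with $g_j\le a$, and $b=\infty$ if $n=0$. Conversely, for each $a\in G^\vee$ and each pair $(g,h)$, the operator
$$p(u)=((u\vee a)\wedge h)\vee g=(u\vee a\vee g)\wedge(g\vee h) \tag{2}$$
belongs to $P$. For $p\in P$ and $A\subset X$, put
$$N(p,A)=\{u\in L(X):A\cap\arg\min p(u)=\emptyset\}.$$
We shall use three remarks.

(R1) *If $\mathcal A$ contains a neighborhood base at each point, the sets $N(p,A)$, with $p\in P$ and $A\in\mathcal A$, generate a $G$-admissible topology.* Indeed, $q^{-1}(N(p,A))=N(pq,A)$ for $q\in P$, and the sets $N(\mathrm{id},A)\times A$ show that the graph is closed.

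(R2) *For a $G$-admissible topology and $p\in P$, the multifunction $u\to\arg\min p(u)$ has closed graph.* Hence $N(p,K)$ is open for compact $K$.

(R3) *If $u\le v$ and $u=v$ off $S$, then $(\arg\min p(u))\setminus S\subset\arg\min p(v)$.* This holds because $p$ acts pointwise and preserves order.

For open sets, write $U\ll V$ if every open cover of $V$ has a finite subfamily covering $U$. The space $X$ is *core-compact* if, whenever $V$ is open and $x\in V$, there is an open $U$ with $x\in U\ll V$. A Hausdorff space is core-compact if and only if it is locally compact [12, Chapter V].

**THEOREM 1.** *Let $X$ be a topological space and let $G\subset C(X)$. The following are equivalent:*

1. *$X$ is core-compact;*
2. *there is a weakest $G$-admissible topology on $L(X)$.*

PROOF. (1) → (2). Let $\sigma$ be generated by the sets
$$[p,U]=\{u:U\ll X\setminus\arg\min p(u)\},\qquad p\in P,\ U\text{ open}.$$
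As in (R1), $\sigma$ is $G$-admissible. Let $\tau$ be any $G$-admissible topology, and let $f\in[p,U]$. By (R2), each $x\notin\arg\min p(f)$ has an open neighborhood $O_x$ such that $N(p,O_x)$ is a $\tau$-neighborhood of $f$. Choose an open $O'_x$ with $x\in O'_x\ll O_x$. Finitely many $O'_{x_i}$ cover $U$, so that $U\ll\bigcup O_{x_i}$. Then $\bigcap N(p,O_{x_i})\subset[p,U]$. Thus $\sigma\subset\tau$.

(2) → (1). Suppose $V$ is open, $x\in V$, and no open neighborhood $U$ of $x$ satisfies $U\ll V$. Then $X$ is not the only open neighborhood of $x$, for otherwise $V=X\ll X$. Shrinking $V$, we may assume $V\neq X$. Let $f$ be the characteristic function $\chi_V$, so that $x\notin\arg\min f$.

If $\sigma$ is the weakest $G$-admissible topology, there is an open $U$ with $x\in U\subset V$ such that $N(\mathrm{id},U)$ is a $\sigma$-neighborhood of $f$. Take an open cover of $V$ with no finite subfamily covering $U$. The set $U$ and the complements of the members of this cover belong to some ultrafilter $\mathcal U$, which has no limit in $V$.

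Let $\mathcal A$ consist of the open sets that either do not belong to $\mathcal U$ or contain a limit of $\mathcal U$. This is a base for $X$. For $z\in X$, put $f_z=\chi_{V\setminus\overline{\{z\}}}$. We claim that $f_z\to f$ along $\mathcal U$ in the topology that (R1) associates with $\mathcal A$.

Let $f\in N(p,O)$ with $O\in\mathcal A$. By (R3), $O\cap\arg\min p(f_z)\subset\overline{\{z\}}$. If $O\notin\mathcal U$, it follows that $f_z\in N(p,O)$ for all $z$ in the set $X\setminus O\in\mathcal U$. Otherwise, $O$ contains a limit $y$ of $\mathcal U$, and $f(y)=0$. The continuous function $k=p(0)$ satisfies $k(y)=p(f)(y)>\inf p(f)$, so the set $\{k>\inf p(f)\}$ belongs to $\mathcal U$. For $z$ in this set, the value of $p(f_z)$ throughout $\overline{\{z\}}$ is
$$k(z)>\inf p(f)\ge\inf p(f_z).$$
Again $f_z\in N(p,O)$, and the claim is proved.

Since $\sigma$ is weaker than this topology, $f_z\in N(\mathrm{id},U)$ for some $z\in U$. This is impossible, because $z$ minimizes $f_z$. ∎

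We next decide when the weakest topology is $\tau_e$. Each of the following conditions is to hold for every $x\in X$ and every nonempty open interval $I\subset R$.

**(G1)** For each neighborhood $U$ of $x$, there are $a\in G^\vee$ and $s\in I$ with $a(x)<s$ and $a\ge s$ off $U$.

**(G2)** There is a pair $(g,h)$ with level $m\in I$ such that $g(x)<m$ and $g\vee h$ attains the value $m$ at some point other than $x$.

**(G3)** There are finitely many pairs $(g_i,h_i)$ with levels $m_i\in I$ such that $h_i(x)>m_i$ for each $i$, and $\bigcup_i\{g_i\le m_i\}$ is a neighborhood of $x$.

No two of these conditions imply the third, even for locally compact Hausdorff $X$. On $R$, the functions $\alpha\pm\sin x$, $\alpha\in R$, satisfy (G2) and (G3) with $g=-\infty$, but not (G1).

For the other two cases, let $\mathcal E$ be a family of clopen sets whose finite intersections form a base, and put
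$$G_{\mathcal E}=\{j+\chi_{X\setminus E}:j\in Z,\ E\in\mathcal E\}.$$
This family satisfies (G1), as is seen by taking $s$ nonintegral. For each of its members $k$, the set $\{k\le0\}$ is $\emptyset$, $X$, or a member of $\mathcal E$.

**EXAMPLE 1.** Let $X=\{0,1,2,\dots\}$ be discrete. Let $\mathcal E$ consist of $\{0\}$ and, for $z\ge1$, the sets $\{z\}\cup\{n>z:n\text{ odd}\}$ and $\{z\}\cup\{n>z:n\text{ even}\}$. Form $G$ by adjoining to $G_{\mathcal E}$ the functions $n\to\alpha+1/(n+1)$, $\alpha\in R$. These give (G3), with $g=-\infty$.

Suppose $(g,h)$ satisfies (G2) for $x=0$ and $I=(0,1)$, with minimizer $z\neq0$. Each member of $G_{\mathcal E}$ occurring in $g$ is nonpositive at $0$ and $z$, hence everywhere. If $h\in G_{\mathcal E}$, choose $z'>z$ with $h(z')\le0$; otherwise choose any $z'>z$. The adjoined functions are strictly decreasing, so $(g\vee h)(z')<m$, a contradiction.

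**EXAMPLE 2.** Let $X$ be the one-point compactification of the discrete set $\{x_n,y_n,z_n:n\ge1\}$, with point at infinity $\omega$. Let $\mathcal E$ consist of the sets $\{x_n,y_n\}$, $\{x_n,z_n\}$, $\{y_n\}$, $\{z_n\}$ and $\{\omega\}\cup\{x_k,y_k,z_k:k\ge n\}$. Put $\varphi(x_n)=1/n$ and $\varphi=0$ elsewhere. Form $G$ by adjoining to $G_{\mathcal E}$ the functions $\alpha+\varphi$, $\alpha\in R$. These give (G2).

If (G3) held at $\omega$, some pair $(g,h)$ of level $m\in(0,1)$ would have $h(\omega)>m$ and $g(x_n)\le m$ for infinitely many $n$. Then $h\in G_{\mathcal E}$, $g(\omega)\le m$, and each $\alpha+\varphi$ occurring in $g$ has $\alpha<m$. Since $m<1$, there is a point $w$ at which all members of $G_{\mathcal E}$ occurring in the pair are nonpositive. If $w=x_n$, one of $y_n,z_n$ has the same property. So we may assume $\varphi(w)=0$, and then $(g\vee h)(w)<m$, a contradiction.

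It is convenient to isolate two properties that a topology $\tau$ on $L(X)$ may have.

**(E1)** The set $\{u:\inf_Uu<c\}$ is $\tau$-open for each open $U\subset X$ and each real $c$.

**(E2)** If $t$ is real and $t<f(x)$, there are a $\tau$-neighborhood $N$ of $f$ and a neighborhood $V$ of $x$ such that $u>t$ on $V$ for all $u\in N$.

Together they imply that arg min has closed graph: given $x\notin\arg\min f$, choose $t$ with $\inf f<t<f(x)$, and intersect $N$ with $\{u:\inf_X u<t\}$. For Hausdorff $X$ they also imply $\tau\supset\tau_e$. Indeed, (E1) gives the subbasic sets of the first kind. If a compact $K\subset X\times R$ misses $\operatorname{epi}f$, it can be covered by finitely many sets $V\times(-\infty,t)$ furnished by (E2), and this gives those of the second kind.

**LEMMA A.** *Let $X$ be a locally compact Hausdorff space. If every $G$-admissible topology contains $\tau_e$, then $G$ satisfies* (G1), (G2) *and* (G3).

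PROOF. By (R1), the topology generated by the sets $N(p,K)$, with $K$ compact, contains $\tau_e$. Fix $x$ and $I$, and choose $t<c$ in $I$.

Let $U$ be an open neighborhood of $x$. For real $r$, let $u_r\in L(X)$ equal $r$ at $x$, $\infty$ on $U\setminus\{x\}$, and $-\infty$ off $U$. The $\tau_e$-open set $\{u:\inf_Uu<c\}$ contains $u_t$ but not $u_c$, so the same is true of some $N(p,K)$. Hence some $z$ minimizes $p(u_c)$ but not $p(u_t)$. Put $m=p(u_c)(z)$. Then $\inf p(u_t)<m$, while $p(u_t)=p(u_c)\ge m$ off $x$. Thus $x$ minimizes $p(u_t)$, and $z\ne x$. In the notation of (1),
$$(t\vee a(x))\wedge b(x)<m\le(c\vee a(x))\wedge b(x).$$
It follows that $b(x)\ge m$ and $t\vee a(x)<m\le c$. Off $U$ we have $a\ge p(u_c)\ge m$. This proves (G1), with $s=m$.

Now take $U=X$. Then $b=p(u_c)$ off $x$, so $b\ge m$ everywhere and $b(z)=m$. One of the functions $g_j\vee h_j$ in (1) therefore attains the minimum $m$ at $z$. Since $g_j(x)\le a(x)<m$, (G2) holds.

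For (G3), let $V$ be a compact neighborhood of $x$, and let $f$ be the constant $c$. The $\tau_e$-open set $\{u:u>t\text{ on }V\}$ contains a finite intersection of sets $N(p_i,K_i)$, each containing $f$. For $z\in V$, let $f_z$ equal $t$ at $z$ and $c$ elsewhere. Then $f_z$ lies outside one of the $N(p_i,K_i)$. By (R3), the sets
$$Z_i=\{z\in V\cap K_i:z\in\arg\min p_i(f_z)\}$$
cover $V$. Discard the indices with $x\notin\overline{Z_i}$. The remaining $Z_i$ cover a neighborhood of $x$, and the corresponding $K_i$ contain $x$.

Fix a remaining index $i$, write $p_i$ in the form (1), and put $m_i=\inf p_i(f)$. For $z\in Z_i$,
$$(t\vee a(z))\wedge b(z)\le m_i<(c\vee a(z))\wedge b(z).$$
Hence $t\le m_i<c$ and $a\le m_i$ on $Z_i$. Because $m_i<c$, we have $m_i=\inf b$, so some pair $(g,h)$ occurring in $b$ has level $m_i$. Now $g\le a\le m_i$ on $\overline{Z_i}$, which contains $x$. Also, since $x\in K_i$,
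$$(g\vee h)(x)\ge p_i(f)(x)>m_i.$$
Thus $h(x)>m_i$. These pairs satisfy (G3). ∎

**LEMMA B.** *Let $X$ be a Hausdorff space. If $G$ satisfies* (G1) *and* (G2), *then every $G$-admissible topology satisfies* (E1).

PROOF. Let $U$ be open, let $x\in U$, and suppose $f(x)<c$. We make three choices in succession.

By (G1), take $a_1\in G^\vee$ and $s_1\in(f(x),c)$ with $a_1(x)<s_1$ and $a_1\ge s_1$ off $U$. By (G2), take a pair $(g,h)$ whose level $m$ is attained at some $z\neq x$, with $g(x)<m$ and
$$f(x)\vee a_1(x)<m<s_1.$$
By (G1) again, take $a_2\in G^\vee$ and $s_2$ with
$$f(x)\vee a_1(x)\vee g(x)<s_2<m,\qquad a_2(x)<s_2\le a_2(z).$$

Define $p$ by (2), with $a=a_1\vee a_2$. Then $p(f)(x)<s_2\le p(f)(z)$, so $f$ lies in the open set $N(p,\{z\})$. If $u\ge c$ on $U$, then $u\vee a\ge s_1>m$ everywhere. In that case $p(u)\ge m$ and $p(u)(z)=m$, so $u\notin N(p,\{z\})$. Therefore
$$f\in N(p,\{z\})\subset\{u:\inf\nolimits_Uu<c\}.\qquad ∎$$

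**LEMMA C.** *Let $X$ be a locally compact Hausdorff space. If $G$ satisfies* (G1) *and* (G3), *then every $G$-admissible topology satisfies* (E2).

PROOF. Let $t<c<f(x)$, with $t$ and $c$ real. Call $Z\subset X$ *controlled* if there are neighborhoods $N$ of $f$ and $V$ of $x$ such that $u>t$ on $V\cap Z$ for all $u\in N$. Finite unions of controlled sets are controlled. By (G3), it suffices to show that $\{g\le m\}$ is controlled whenever $(g,h)$ is a pair of level $m\in(t,c)$ with $h(x)>m$. This is trivial if $g(x)>m$.

Choose a compact neighborhood $K$ of $x$ on which $f>c$ and $h>m$. For any $a\in G^\vee$, the operator (2) satisfies $p(f)>m$ on $K$ and $\inf p(f)\le m$. Thus $N(p,K)$ is a neighborhood of $f$, by (R2).

*Case 1: $g(x)<m$.* We show that $X$ itself is controlled. By (G1), choose $a\in G^\vee$ and $s\in(t\vee g(x),m)$ with $a(x)<s$ and $a\ge s$ off $K$. For every $u$ we have $p(u)\ge s$ off $K$. Let $V=\{a\vee g<s\}$. If $u(w)\le t$ for some $w\in V$, then $p(u)(w)<s$. The lower semicontinuous function $p(u)$ then attains its global minimum on $K$, so $u\notin N(p,K)$.

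*Case 2: $g(x)=m$.* Choose $k\in G$ with $k\le g$ and $k(x)=m$, and choose $m'\in(t,m)$. By (G1), take $a\in G^\vee$ and $s\in(t,m')$ with $a(x)<s$ and $a\ge s$ off $\{k>m'\}$. The level $\ell$ of the pair $(a,k)$ satisfies $s\le\ell\le m$. If $\ell<m$, then $a(x)<\ell<k(x)$, and Case 1 applied to $(a,k)$ shows that $X$ is controlled.

If $\ell=m$, then $a\vee g\ge m$ everywhere. The operator (2) formed from $a$, $g$ and $h$ therefore satisfies $p(u)\ge m$ for every $u$. Let $V=K\cap\{a<s\}$. If $w\in V$, $g(w)\le m$ and $u(w)\le t$, then $p(u)(w)=m$, so $u\notin N(p,K)$. Hence $\{g\le m\}$ is controlled. ∎

We can now state the main result.

**THEOREM 2.** *Let $X$ be a nonempty Hausdorff space and let $G\subset C(X)$. The following are equivalent:*

1. *the epi-topology is the weakest topology on $L(X)$ for which arg min has closed graph and the operators $f\to f\vee g$ and $f\to f\wedge g$ are continuous for each $g\in G$;*
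2. *$X$ is locally compact, and $G$ satisfies* (G1), (G2) *and* (G3).

PROOF. (1) → (2) follows from Theorem 1 and Lemma A. If (2) holds, then $\tau_e$ is $G$-admissible by [5, Theorem 1 and Lemmas A, B]. By Lemmas B and C above, every $G$-admissible topology contains it. ∎

Say that $G$ *determines* $\tau_e$ if condition (1) of Theorem 2 holds.

**COROLLARY.** *Let $X$ be a locally compact Hausdorff space with at least two points.*

(a) *A family $G\subset C(X)$ containing the rational constants determines $\tau_e$ if and only if it satisfies* (G1).

(b) *A linear subspace $G$ of $C(X)$ containing the constants determines $\tau_e$ if and only if the weak topology induced by $G$ is the topology of $X$. For compact $X$, this means that $G$ separates points.*

(c) *The least cardinality of a family determining $\tau_e$ is $\max(\aleph_0,w(X))$, where $w(X)$ is the weight of $X$.*

PROOF. (a) Assume (G1). The pair $(-\infty,m)$, with $m\in I$ rational, gives (G2). For (G3), apply (G1) at a point $z\neq x$ with $U=X\setminus\{x\}$. This yields $h\in G$ and $s\in I$ with $h(z)<s\le h(x)$. For rational $m\in I\cap(h(z),s)$, the single pair $(m,h)$ gives (G3).

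(b) The sets $\{a<0\}$, $a\in G^\vee$, form a base for the weak topology. Since $G^\vee$ is stable under addition of constants, (G1) says exactly that they form a base for $X$.

(c) If $G$ determines $\tau_e$, then (G2) requires infinitely many levels, so $G$ is infinite. By (G1), the sets $\{a<q\}$, with $a\in G^\vee$ and $q$ rational, form a base. Hence $|G|\ge w(X)$. Conversely, take at most $\max(\aleph_0,w(X))$ continuous functions $\varphi:X\to[0,1]$ such that the sets $\{\varphi<1\}$ form a base. Their rational translates, together with the rational constants, satisfy (G1). ∎

The theorem of Beer and Kenderov is the case $G=C(X)$ of (a). On $R^n$, part (b) shows that the affine functions determine $\tau_e$. On the other hand, the continuous functions of compact support do not, although they are dense in $C(R^n)$ for uniform convergence on compact sets: (G1) fails for $I=(0,1)$ and bounded $U$.

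We finally drop local compactness. From now on $X$ is a Tychonoff space with at least two points, $G=C(X)$, and *admissible* means $C(X)$-admissible. For $u\in L(X)$, define a lower semicontinuous extension to the Stone–Čech compactification $\beta X$ by
$$\tilde u(y)=\sup\{\inf u(V\cap X):V\text{ a neighborhood of }y\}.$$
Given an open set $Y$ with $X\subset Y\subset\beta X$, let $\tau_Y$ be generated by the sets in (E1) and the sets
$$\{u:\tilde u>d\text{ on }K\},\qquad d\in R,\ K\subset Y\text{ compact}. \tag{3}$$
By the remarks on (E1) and (E2), applied to the locally compact space $Y$, this is the topology induced from the epi-topology of $L(Y)$ by $u\to\tilde u|_Y$. If $X$ is locally compact, then $Y=X$ is allowed, and $\tau_X=\tau_e$.

**LEMMA D.** (a) *Every admissible topology satisfies* (E1) *and* (E2).

(b) *Let $D$ be dense in $R$, and for each $d\in D$ let $Y_d$ be an open subset of $\beta X$ containing $X$. The sets in* (E1), *together with the sets* (3) *for $d\in D$ and compact $K\subset Y_d$, generate an admissible topology. In particular, each $\tau_Y$ is admissible.*

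PROOF. (a) The family $C(X)$ satisfies (G1) and (G2), so Lemma B gives (E1). Let $t<f(x)$. Choose $h\in C(X)$ with $h(x)>t$ and $h(z)\le t$ for some $z\neq x$, and put $p(u)=(u\wedge h)\vee t$. Then $x$ does not minimize $p(f)$, whereas every $w$ with $u(w)\le t$ minimizes $p(u)$. So (E2) follows from (R2).

(b) If $t<f(x)$, choose $d\in D\cap(t,f(x))$ and a compact neighborhood of $x$ in $Y_d\cap\{\tilde f>d\}$. This gives (E2), so the graph is closed.

Each $g\in C(X)$ extends to a continuous map $\tilde g:\beta X\to[-\infty,\infty]$, and the extensions of $u\vee g$ and $u\wedge g$ are $\tilde u\vee\tilde g$ and $\tilde u\wedge\tilde g$. The inverse image of a generating set under $u\to u\wedge g$ is that same set, $\emptyset$, or $L(X)$. Its inverse image under $u\to u\vee g$ is obtained by replacing $U$ with $U\cap\{g<c\}$ in (E1), or $K$ with $K\cap\{\tilde g\le d\}$ in (3). ∎

**THEOREM 3.** *Let $X$ be a Tychonoff space with at least two points. There is a minimal admissible topology on $L(X)$ if and only if $X$ is locally compact. Moreover, the following are equivalent:*

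1. *every admissible topology contains $\tau_Y$ for some open $Y$ with $X\subset Y\subset\beta X$;*
2. *the intersection of any two admissible topologies is admissible;*
3. *the closure in $\beta X$ of each $\sigma$-compact subset of $\beta X\setminus X$ is disjoint from $X$.*

PROOF. If $X$ is locally compact, $\tau_e$ is minimal. Suppose that $x$ has no compact neighborhood, and let $\tau$ be admissible. By (E2), there are a $\tau$-open set $N$ containing the constant $1$ and an open neighborhood $V$ of $x$ in $\beta X$ such that $u>0$ on $V\cap X$ for all $u\in N$. Choose $y\in V\setminus X$.

Let $Q$ consist of those $p\in P$ for which there is a neighborhood $W$ of $y$ in $\beta X$ such that $p(u)$ depends only on the restriction of $u$ to $X\setminus W$. Let $\tau'\subset\tau$ be generated by the sets $p^{-1}(O)$, with $p\in Q$ and $O\in\tau$. Since $pq\in Q$ for $p\in Q$ and $q\in P$, the lattice operators are $\tau'$-continuous.

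To see that the graph is $\tau'$-closed, suppose $f(w')<t<f(w)$. Choose $g\in C(X)$ equal to $t+1$ near $y$, and equal to $t-1$ on an open set $U\subset X$ containing $w$ and $w'$. Then $p(u)=(u\vee g)\wedge(t+1)$ defines a member of $Q$. At each point of $U$, the values of $p(u)$ and $u$ lie on the same side of $t$. Applying (E1) and (E2) for $\tau$ at $p(f)$, we obtain a $\tau'$-neighborhood of $f$ whose members all exceed $t$ on a fixed neighborhood of $w$ and fall below $t$ somewhere on $U$. Thus $\tau'$ is admissible.

Let $f_z$ equal $0$ at $z$ and $1$ elsewhere. Each $\tau'$-neighborhood of $1$ contains $f_z$ for all $z\in X$ sufficiently near $y$, and in particular for some $z\in V\cap X$. Hence $N\notin\tau'$, and $\tau$ is not minimal.

(1) → (2). The operators are continuous for the intersection of the two topologies. If these contain $\tau_Y$ and $\tau_{Y'}$, their intersection contains $\tau_{Y\cap Y'}$, so the graph is closed.

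(2) → (3). Suppose that $K_1\subset K_2\subset\cdots$ are compact subsets of $\beta X\setminus X$ and that $x\in X$ lies in the closure of their union. Choose distinct reals $d_1,d_2,\dots$ such that $D_1=\{d_n:n\text{ odd}\}$ and $D_2=\{d_n:n\text{ even}\}$ are both dense. Put $Y_{d_n}=\beta X\setminus K_n$. Lemma D(b), applied to $D_1$ and $D_2$, gives admissible topologies $\tau_1$ and $\tau_2$.

Assume that $\tau_1\cap\tau_2$ is admissible. By (E2), there are $N\in\tau_1\cap\tau_2$ containing $1$ and an open neighborhood $V$ of $x$ in $\beta X$ such that $u>0$ on $V\cap X$ for all $u\in N$. Choose $n_0$ and $y\in V\cap K_{n_0}$, and put
$$m=\inf\{\tilde u(y):u\in N\}\in[0,1].$$
Select $j$ with $m\notin D_j$. Then select $\delta>0$ such that $[m-\delta,m+\delta]$ contains no $d_n\in D_j$ with $n<n_0$.

Take $u\in N$ with $\tilde u(y)<m+\delta$, and a basic $\tau_j$-neighborhood $B\subset N$ of $u$. It is defined by finitely many conditions of type (E1) and finitely many conditions "$\tilde v>d_n$ on $K$", where $d_n\in D_j$ and $K\cap K_n=\emptyset$. If such a $K$ contains $y$, then $n<n_0$ and $d_n<m+\delta$, so that $d_n<m-\delta$.

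Let $W$ be a closed neighborhood of $y$ missing all those $K$ that do not contain $y$. Define $v\in L(X)$ to be $u\wedge(m-\delta)$ on $W\cap X$ and $u$ elsewhere. We have $v\le u$, $\tilde v\ge\tilde u\wedge(m-\delta)$, and $\tilde v=\tilde u$ off $W$. Hence $v\in B\subset N$. But $\tilde v(y)\le m-\delta$, contradicting the definition of $m$.

(3) → (1). Let $\tau$ be admissible. For rationals $t<c$, let $Y(t,c)$ be the union of the open sets $V\subset\beta X$ for which the constant $c$ has a $\tau$-neighborhood whose members all exceed $t$ on $V\cap X$. By (E2), $Y(t,c)\supset X$. The complements of these countably many sets are compact, so by condition (3) there is an open $Y\supset X$ contained in every $Y(t,c)$.

Since (E1) holds, it remains to show that the generating sets $\{u:\tilde u>d\text{ on }K\}$ of $\tau_Y$ are $\tau$-open. Let $K\subset Y$ be compact, and suppose $\tilde f>d$ on $K$. Given $y\in K$, choose rationals $t,c$ with $d<t<c<\tilde f(y)$. There are an open neighborhood $V$ of $y$ on which $\tilde f>c$ and a $\tau$-neighborhood $N$ of $c$ whose members exceed $t$ on $V\cap X$.

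Take a continuous $\varphi:\beta X\to[t,c]$ equal to $t$ on an open neighborhood $V'\subset V$ of $y$ and equal to $c$ off $V$. Put $p(u)=(u\vee\varphi|_X)\wedge c$. Then $p(f)=c$, so $p^{-1}(N)$ is a $\tau$-neighborhood of $f$. Each of its members $u$ exceeds $t$ on $V'\cap X$, and so satisfies $\tilde u\ge t>d$ on $V'$. Covering $K$ by finitely many such $V'$ completes the proof. ∎

Condition (3) of Theorem 3 holds for all locally compact spaces. It also holds for every Tychonoff space in which countable intersections of open sets are open, and such a space is locally compact only if it is discrete. For all these spaces, a topology making the lattice operators continuous gives arg min a closed graph exactly when it contains some $\tau_Y$. In contrast, a point of first countability with no compact neighborhood is the limit of a sequence in $\beta X\setminus X$. Thus, if $X$ is the space of rationals or an infinite dimensional normed space, there are two admissible topologies on $L(X)$ that contain no common admissible topology.
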